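# A SHORT PROOF OF CONVERGENCE FOR THE ε-ACTIVE BARRIER FUNCTION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the convergence theorem of Higgins and Polak for their ε-active barrier function method. The theorem concerns semi-infinite minimax problems whose component functions are continuously differentiable in the design variable and Lipschitz in a scalar parameter. It states that, under their conditions on the barrier functions and on the choice of ε, every accumulation point of the iterates is Clarke stationary. The proof keeps the original hypotheses and consists of one telescoping inequality and one estimate of a scalar integral. It uses no multipliers and no theorem of nonsmooth analysis.

## KEY WORDS

Barrier function methods, minimax algorithms, semi-infinite optimization, active set methods, global convergence.

## 1. INTRODUCTION

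Barrier function methods reduce a nondifferentiable minimax problem to a sequence of smooth problems, each of which is solved only roughly. For semi-infinite problems, such a method was introduced by Polak, Higgins and Mayne [Pol.2]; a related method for optimal control appears in [Pol.3]. In [Hig.1], Higgins and Polak saved gradient evaluations by flattening the barrier, so that functions lying more than ε below the current level drop out of its gradient, and they allowed ε to tend to zero. Their main result, Theorem 3.4 of [Hig.1], is that all accumulation points are still stationary.

The proof in [Hig.1], which is the simplest earlier proof known to us,¹ works with multipliers. It has four parts:

(i) A lemma on real sequences, for whose proof the reader is sent to [Pol.2], shows that the costs converge.

(ii) The weights in the barrier gradient are rescaled into multiplier functions, whose total mass is bounded from below.

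(iii) The normalized multipliers are shown to satisfy a gradient condition and a complementarity condition in the limit.

(iv) Stationarity is deduced from the convexity and upper semicontinuity of an augmented direction finding map (see [Pol.1]), and from the relation between that map and the generalized gradient.

Multipliers remain in use for results of this kind; see, e.g., Theorem 8.2 of [Zha.1], on a smoothing method for finite minimax problems.

The idea of the present proof can be seen with a single max-function $\psi(x)=\max_{t\in[0,1]}\phi(x,t)$ and the barrier $p(x,\alpha)=\int_0^1(\alpha-\phi(x,t))^{-1}dt$. At a nonstationary point, some direction $h$ decreases all the active functions. Keep $h$ fixed, and consider at nearby points $x$ the number

$$-\langle\nabla_xp(x,\alpha),h\rangle=\int_0^1\frac{-\langle\nabla_x\phi(x,t),h\rangle}{(\alpha-\phi(x,t))^2}\,dt. \tag{1.1}$$

The integrand is bounded from below, because its numerator is positive wherever its denominator is small. When the gap $g=\alpha-\psi(x)$ is small, the integrand has a positive peak, of height about $1/g^2$ and width at least a multiple of $g$. So (1.1) tends to infinity as $g\to0$. The algorithm, however, keeps the barrier gradient bounded while driving the gap to zero.

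This argument dispenses with parts (iii) and (iv). We also replace part (i) by a telescoping inequality for the gaps, so that convergence of the costs never has to be established. The estimate of the peak is the idea of part (ii), and is due to Higgins and Polak ([Hig.1], Lemma 3.3); we prove it where it is needed. Our other two devices are borrowed as well. Testing against a direction which decreases all active functions is the classical way to bound multipliers under the Mangasarian–Fromovitz condition (see [Gau.1]). Maxima over consecutive terms are a familiar tool for averaging inequalities of the type studied in [Cop.1], and for nonmonotone line searches [Gri.1].

Section 2 states the hypotheses and the algorithm. Section 3 contains the complete proof, and Section 4 a brief conclusion.

¹ All comparisons and statement numbers refer to the 1989 memorandum version of [Hig.1]. Our account of [Pol.2] is based on the one given there.

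## 2. THE ALGORITHM

The problem to be solved is

$$\mathbf{MMP}:\quad\min_{x\in\mathbb R^n}\psi(x),\qquad\psi(x)\triangleq\max_{1\le k\le l}\ \max_{t\in[0,1]}\phi^k(x,t). \tag{2.1}$$

Ordinary component functions are included, as functions $\phi^k$ that do not depend on $t$.

**Assumption 2.1:** The functions $\phi^k$ and their gradients $\nabla_x\phi^k$ are continuous on $\mathbb R^n\times[0,1]$. For every compact $X\subset\mathbb R^n$, the functions $\phi^k(x,\cdot)$, $x\in X$, $1\le k\le l$, have a common Lipschitz constant. ■

To suppress the index $k$, let $T\triangleq\bigcup_{k=1}^l[2k,2k+1]$, and put $\phi(x,2k+t)\triangleq\phi^k(x,t)$ for $t\in[0,1]$. Then $T$ is a union of $l$ disjoint closed unit intervals, and $\psi(x)=\max_{t\in T}\phi(x,t)$.

Since $\nabla_x\phi$ is bounded on compact sets, $\psi$ is locally Lipschitz. Its generalized gradient [Cla.1] is defined by

$$\partial\psi(x)\triangleq\{\,\xi\in\mathbb R^n\mid\langle\xi,h\rangle\le\psi^\circ(x;h)\ \text{ for all }h\in\mathbb R^n\,\},\qquad\psi^\circ(x;h)\triangleq\limsup_{y\to x,\ s\downarrow0}\frac{\psi(y+sh)-\psi(y)}{s}. \tag{2.2}$$

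The barrier functions are built from a family $\{\tau_\varepsilon\}_{\varepsilon>0}$. For $\omega>0$ we write $w_\varepsilon(\omega)\triangleq\tau_\varepsilon'(\omega)/\tau_\varepsilon(\omega)^2$.

**Assumption 2.2:**

(i) Every $\tau_\varepsilon:[0,\infty)\to[0,\infty)$ is a non-decreasing $C^1$ function which vanishes at $0$ and nowhere else.

(ii) For some $K_\tau>0$, $\displaystyle\lim_{\omega\downarrow0}\ \inf_{\varepsilon\ge K_\tau\omega}\omega^2w_\varepsilon(\omega)>0$.

(iii) Whenever $0<\delta\le\Delta$, the set $\{\,w_\varepsilon(\omega)\mid\varepsilon>0,\ \delta\le\omega\le\Delta\,\}$ is bounded. ■

These are Conditions (i)–(iii) of Assumption 2.3 in [Hig.1]. The fourth condition there, that $\tau_\varepsilon'(\omega)=0$ for $\omega\ge\varepsilon$, serves only to save gradient evaluations, as its authors point out. By (i), $w_\varepsilon\ge0$. By (ii), there are $\lambda,\bar\omega>0$ such that

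$$w_\varepsilon(\omega)\ge\lambda/\omega^2\qquad\text{whenever }\ 0<\omega\le\min\{\bar\omega,\ \varepsilon/K_\tau\}. \tag{2.3}$$

For $\alpha>\psi(x)$, the barrier function and its gradient are

$$p_\varepsilon(x,\alpha)\triangleq\int_T\frac{dt}{\tau_\varepsilon(\alpha-\phi(x,t))},\qquad\nabla_xp_\varepsilon(x,\alpha)=\int_Tw_\varepsilon(\alpha-\phi(x,t))\,\nabla_x\phi(x,t)\,dt. \tag{2.4}$$

**Algorithm 2.1 ([Hig.1]).**

*Data:* $x_{-1},x_0\in\mathbb R^n$, $K\ge0$, $K'>K_\tau$, and a summable sequence $\{\eta_i\}_{i=0}^\infty$ of positive numbers.

*Step 0:* Set $i=0$.

*Step 1:* Set $\alpha_i=\tfrac12(\psi(x_{i-1})+\psi(x_i))$. If $\psi(x_{i-1})=\psi(x_i)$, add $\eta_i$ to $\alpha_i$.

*Step 2:* By any means, find $x_{i+1}$ and $\varepsilon_{i+1}$ for which

$$g_{i+1}\triangleq\alpha_i-\psi(x_{i+1})>0, \tag{2.5}$$

$$\varepsilon_{i+1}\ge K'g_{i+1}, \tag{2.6}$$

$$\|\nabla_xp_{\varepsilon_{i+1}}(x_{i+1},\alpha_i)\|\le K. \tag{2.7}$$

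*Step 3:* Increase $i$ by one and return to Step 1. ■

Algorithm 2.2 of [Hig.1] carries out our Step 2 by a particular subprocedure, whose exit conditions are (2.5)–(2.7). Every sequence it produces is therefore also produced by Algorithm 2.1. As in [Hig.1], the convergence theorem is a statement about a given infinite sequence of iterates, so the workings of the subprocedure do not enter.

## 3. PROOF OF CONVERGENCE

We first show that the gaps $g_i$ tend to zero.

**Lemma 3.1:** If a sequence $\{x_i\}$ produced by Algorithm 2.1 has an accumulation point, then $\sum_{i=1}^\infty g_i<\infty$.

**Proof:** Let $V_i\triangleq\max\{\psi(x_i),\ \tfrac12(\psi(x_{i-1})+\psi(x_i))\}$. By Step 1 and (2.5),

$$\psi(x_i)\le V_i,\qquad\psi(x_{i+1})\le V_i+\eta_i-g_{i+1}.$$

The second inequality bounds the first entry of $V_{i+1}$, and the average of the two inequalities bounds its second entry. Hence

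$$V_{i+1}\le V_i+\eta_i-\tfrac12g_{i+1}. \tag{3.1}$$

Summing, and using $V_N\ge\psi(x_N)$, we get $\tfrac12\sum_{i=1}^Ng_i\le V_0+\sum_{i=0}^\infty\eta_i-\psi(x_N)$. The right side stays bounded as $N\to\infty$ along a convergent subsequence of $\{x_N\}$. ■

The following is Theorem 3.4 of [Hig.1].

**Theorem 3.2:** Let Assumptions 2.1 and 2.2 hold, and let $\hat x$ be an accumulation point of a sequence $\{x_i\}$ produced by Algorithm 2.1. Then $0\in\partial\psi(\hat x)$.

**Proof:** Suppose not. By (2.2), there is an $h$ with $\psi^\circ(\hat x;h)<0$. From now on, $i$ runs through a subsequence along which $x_i\to\hat x$. By Lemma 3.1, $g_i\to0$. For $t\in T$, define

$$u_i(t)\triangleq\alpha_{i-1}-\phi(x_i,t)=g_i+\psi(x_i)-\phi(x_i,t),\qquad v_i(t)\triangleq-\langle\nabla_x\phi(x_i,t),h\rangle.$$

Then $\min_Tu_i=g_i>0$, and (2.4) and (2.7) give

$$\int_Tw_{\varepsilon_i}(u_i(t))\,v_i(t)\,dt\le K\|h\|. \tag{3.2}$$

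We show that this integral tends to $+\infty$.

*The integrand is bounded from below.* By Assumption 2.1, $u_i$ and $v_i$ converge uniformly on $T$ to the continuous functions $u\triangleq\psi(\hat x)-\phi(\hat x,\cdot)\ge0$ and $v\triangleq-\langle\nabla_x\phi(\hat x,\cdot),h\rangle$. If $u(t)=0$, then $\phi(\cdot,t)\le\psi(\cdot)$ with equality at $\hat x$, and comparing difference quotients gives $-v(t)\le\psi^\circ(\hat x;h)<0$. Thus $\max\{u,v\}$ is positive on the compact set $T$. Hence there are constants $0<\delta\le\Delta$ such that, for all large $i$,

$$\max\{u_i,v_i\}\ge\delta,\qquad u_i\le\Delta,\qquad|v_i|\le\Delta\qquad\text{on }T. \tag{3.3}$$

The integrand in (3.2) can be negative only where $v_i<0$, and there $\delta\le u_i\le\Delta$. By Assumption 2.2(iii), it is therefore at least $-M$ on all of $T$, with $M\ge0$ independent of $i$.

*The integrand has a peak.* Let $r\triangleq K'/K_\tau>1$, and let $L>0$ be a Lipschitz constant from Assumption 2.1 for a compact set containing the subsequence. For large $i$ we have $(r-1)g_i/L\le\tfrac12$, so $T$ contains an interval $J_i$ of length $(r-1)g_i/L$ with a minimizer of $u_i$ at one end. On $J_i$, the Lipschitz condition gives $u_i\le rg_i$. Moreover, $rg_i\le\varepsilon_i/K_\tau$ by (2.6), and $rg_i<\min\{\delta,\bar\omega\}$ for large $i$. So (2.3) and (3.3) yield

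$$w_{\varepsilon_i}(u_i)\ge\frac{\lambda}{(rg_i)^2}\qquad\text{and}\qquad v_i\ge\delta\qquad\text{on }J_i.$$

Integrating over $J_i$ and over the rest of $T$, we obtain from (3.2) that, for all large $i$,

$$K\|h\|\ \ge\ \frac{(r-1)\lambda\delta}{Lr^2}\cdot\frac1{g_i}\ -\ lM. \tag{3.4}$$

This is impossible, since $g_i\to0$. ■

We close the section with three remarks, none of which is needed above.

(i) The proof also gives the multiplier form of stationarity directly, namely that $0$ lies in the compact convex set $\operatorname{co}\{\nabla_x\phi(\hat x,t)\mid\phi(\hat x,t)=\psi(\hat x)\}$. If it did not, we could take $-h$ to be the point of least norm in this set. Then $v>0$ wherever $u=0$, which is the only property of $h$ that was used.

(ii) Higgins and Polak observe that the two tests (2.6) and (2.7) can be relaxed, and this is visible in the present proof too. Lemma 3.1 uses neither test. Hence (2.6) may be replaced by $\varepsilon_{i+1}\ge\min\{\varepsilon_0,K'g_{i+1}\}$, with $\varepsilon_0>0$ fixed, because the two conditions agree once $g_{i+1}$ is small. By (3.4), the constant $K$ in (2.7) may be replaced by any numbers $K_{i+1}$ such that $K_ig_i\to0$.

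(iii) With $K$ fixed, the Lipschitz condition in Assumption 2.1 may be weakened to $|\phi^k(x,t)-\phi^k(x,t')|\le L|t-t'|^\theta$ for $x\in X$, where $\tfrac12<\theta\le1$. One takes $J_i$ of length $((r-1)g_i/L)^{1/\theta}$. The first term on the right of (3.4) becomes a positive multiple of $g_i^{1/\theta-2}$, which still tends to infinity.

## 4. CONCLUSION

We have proved the convergence theorem of [Hig.1], under its original hypotheses, from two inequalities. By (3.1), the gaps are summable whenever the iterates have an accumulation point. By (3.4), they cannot tend to zero along a subsequence which approaches a nonstationary point. The convergence lemma for the costs, the normalized multipliers, the complementarity limit and the augmented direction finding map are all unnecessary, and the generalized gradient enters only through its definition.
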